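# A Sharp Sample Size Threshold for Representing Causal Graphs with Distance Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependence contribution kernel compares causal structures through the graph that pairwise distance covariance tests assign to a data set. We ask how many samples are needed before every graph on $m$ variables can arise in this way. For product-moment correlation the number is at least linear in $m$. For distance covariance we find a sharp threshold at $m/(2\log_2 m)$, at every fixed significance level. Below it, almost every graph differs from all possible outputs in a constant fraction of vertex pairs. Above it, every graph is a possible output up to a vanishing fraction of pairs. Exact representation also depends on the level $\alpha$. The least sample size at which all graphs occur has order $m/\log m$ if $\alpha<0.3173\ldots$, and order $m$ if $\alpha>0.3173\ldots$.

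## 1 Introduction

Many methods for causal structure learning test pairs of variables for independence and record the results in a graph. With unconditional tests, this graph represents a class of ancestral graphs sharing the same marginal independences. Markham, Das and Grosse-Wentrup (2022) build their *dependence contribution kernel* on such tests, using the distance covariance of Székely, Rizzo and Bakirov (2007). They identify two $n\times m$ data matrices when their graphs agree, and their Theorem 12 states that the resulting quotient $\mathbb K^{n,m}$ is isometric to the space $\mathbb U^m$ of all bidirected graphs on $m$ vertices.

That isometry sends each graph to the class of data sets producing it, so it presupposes that such data sets exist. We ask when they do. A graph outside $\mathbb K^{n,m}$ is never returned from $n$ samples, whatever the distribution and however strong its dependences. The issue is particular to small samples, which is what clustering produces: it lowers $n$ and leaves $m$ unchanged.

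Comparing the $nm$ entries of the data with the $\binom m2$ tests suggests that $n$ must be proportional to $m$. Our main contribution is to show that this is wrong by a logarithmic factor. The order of the entries in a column carries about $n\log_2 n$ bits, and distance covariance tests against the other columns can read almost all of them.

We review related work below. Section 2.1 defines the attainable graphs and develops tools for constructing them. Section 2.2 gives two obstructions, Section 2.3 contains the main construction, and Section 2.4 proves the main results, Theorems 9 and 11. Section 3 applies them to the kernel and compares distance covariance with linear correlation. Section 4 lists what remains open.

### 1.1 Related Work

The marginal independence graphs that directed acyclic graphs can generate have been studied by Textor, Idelberger and Liśkiewicz (2015) and by Deligeorgaki et al. (2023). Those results concern populations. Sample complexity bounds, such as those of Santhanam and Wainwright (2012), concern the probability of recovering a graph within a given model. We know of no earlier study of which graphs distance covariance tests can output.

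The closest mathematical work represents graphs and sign matrices by thresholded inner products, which requires linear dimension (Alon, Frankl and Rödl, 1985; Reiterman, Rödl and Šiňajová, 1989). We take from it the method of counting polynomial sign patterns (Warren, 1968). Sauermann (2021) shows that such counts are essentially tight, under a nondegeneracy condition, for fixed polynomials in fixed dimension. In our problem the dimension is almost linear in $m$, and the leading term comes from the number of polynomial pieces of the statistic.

A similar logarithmic gain occurs in the VC dimension of neural networks (Maass, 1994; Bartlett et al., 2019). There the architecture can be designed, and parameters and inputs are separate. Here the statistic and its critical value are prescribed, and each column must play both roles.

Our constructions borrow several devices. The cyclic division of vertex pairs is due to Moon (1965). Grouping equal bit patterns goes back to Lupanov (1956), and our rounding rule is that of sigma-delta quantization (see Daubechies and DeVore, 2003). Lemma 10 is a variant of Denniston's (1969) construction from conics with a common nucleus. We use it to obtain many more nearly equiangular vectors than dimensions, in the spirit of de Caen (2000).

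## 2 Theory

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $1_A$ is the indicator vector of $A\subseteq[n]$. We call elements of $[n]$ *rows*, and we identify $\mathbb U^m$ with the simple graphs on $[m]$.

### 2.1 Distance Covariance, Level Sets, and Attainable Graphs

**Definition 1.** For nonconstant $x\in\mathbb R^n$, let $C_x$ be the doubly centered version of the matrix $(|x_i-x_{i'}|)_{i,i'}$, and let $\bar D_x$ be the mean entry of that matrix before centering. Put
$$T(x,y)=\frac{\langle C_x,C_y\rangle_{\mathrm F}}{n\,\bar D_x\bar D_y}.$$
A graph on $[m]$ is *attainable* at critical value $\tau$ if there are nonconstant $x_1,\dots,x_m\in\mathbb R^n$ such that distinct $j,j'$ are adjacent exactly when $T(x_j,x_{j'})>\tau$. We write $\mathbb K^{n,m}_\tau$ for the set of attainable graphs, and $n_\tau(m)$ for the least $n$ with $\mathbb K^{n,m}_\tau=\mathbb U^m$.

The usual distance covariance test has $\tau=\chi^2_{1-\alpha}(1)$, and this is the test that Markham et al. invoke. Their Definition 2, read literally, gives $\tau=\chi^2_{1-\alpha}(1)/n$ instead. Section 3.1 covers both readings. Note that induced subgraphs of attainable graphs are attainable, by deleting columns.

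We will use the standard expression of univariate distance covariance through level sets.

**Definition 2.** For $A\subseteq[n]$ let $h_A=1_A-(|A|/n)1_{[n]}$. For $x,y\in\mathbb R^n$ put
$$K_x=\int_{\mathbb R}h_{\{x>t\}}h_{\{x>t\}}^\top\,dt,\qquad V(x,y)=\langle K_x,K_y\rangle_{\mathrm F},\qquad g(x)=\operatorname{tr}K_x .$$
For $x\ge0$ put $\psi(x)=\int_0^\infty|\{x>t\}|^2\,dt$.

**Lemma 3.**

1. $T(x,y)=nV(x,y)/(g(x)g(y))$.
2. $V(1_A,1_B)=(|A\cap B|-|A||B|/n)^2$ and $g(1_A)=|A|(1-|A|/n)$.
3. If $x=\sum_r\omega_r1_{A_r}$ with $\omega_r\ge0$ and nested sets $A_r$, then $K_x=\sum_r\omega_rK_{1_{A_r}}$ and $\psi(x)=\sum_r\omega_r|A_r|^2$.
4. If $u,y\ge0$ have disjoint supports, then $K_{u-y}=K_u+K_y$ and $V(u,y)=\psi(u)\psi(y)/n^2$.

*Proof.* We have $|x_i-x_{i'}|=\int(1[x_i>t]-1[x_{i'}>t])^2dt$. Double centering gives $C_x=-2K_x$, and averaging gives $\bar D_x=2g(x)/n$. This proves (1). Parts (2) and (3) follow from the definitions. For almost every $t$, the level set of $u-y$ is a level set of $u$ if $t>0$ and the complement of one of $y$ if $t<0$. Since $h_{[n]\setminus A}=-h_A$, the first claim of (4) follows. The second follows by integrating (2). ∎

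Vectors are *rearrangements* of one another if they differ by a permutation of coordinates. They then have the same $g$ and $\psi$. The next lemma converts a threshold of our choosing into the prescribed critical value.

**Lemma 4.** Let $R\subsetneq[n]$. Let $u_1,\dots,u_m\ge0$ be nonzero rearrangements of one another supported in $R$. Let $y_1,\dots,y_m\ge0$ be rearrangements of one another supported outside $R$. Suppose that $\theta\in\mathbb R$ satisfies
$$\frac{n\big(\theta+2\psi(u_1)\psi(y_1)/n^2\big)}{(g(u_1)+g(y_1))^2}<\tau<n. \tag{1}$$
Then the graph whose edges are the pairs with $V(u_j,u_{j'})+V(y_j,y_{j'})>\theta$ is attainable.

*Proof.* For $\eta\ge0$ put $x_j=u_j+\eta1_R-y_j$. By Lemma 3, $K_{x_j}=K_{u_j}+\eta K_{1_R}+K_{y_j}$, and none of $V(u_j,y_{j'})$, $V(1_R,u_j)$, $V(1_R,y_j)$ depends on the indices. Hence
$$V(x_j,x_{j'})=V(u_j,u_{j'})+V(y_j,y_{j'})+c(\eta),$$
where $c$ is a quadratic with constant term $2\psi(u_1)\psi(y_1)/n^2$ and leading coefficient $g(1_R)^2>0$. Also $g(x_j)=g(u_1)+g(y_1)+\eta g(1_R)$.

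The continuous function $n(\theta+c(\eta))/g(x_1)^2$ is below $\tau$ at $\eta=0$ and tends to $n$ as $\eta\to\infty$. Choose $\eta$ where it equals $\tau$. ∎

**Lemma 5.** If $n\ge2m+1$ and $n/(n-1)^2<\tau<n$, then every graph on $[m]$ is attainable.

*Proof.* Let $R=[2m]$. Choose $E_j\subset R$ of size $m$ such that $E_j\cap[m]$ consists of $j$ and its neighbors. Put $u_j=1_{\{j\}}+\delta1_{E_j}$ and $y_j=0$. If $I$ indicates that $j\neq j'$ are adjacent, then
$$V(u_j,u_{j'})=n^{-2}+2\delta(I-m/n)^2+O(\delta^2).$$
Since $m/n<1/2$, for small $\delta>0$ some $\theta=n^{-2}+O(\delta)$ separates edges from nonedges. The left side of (1) tends to $n/(n-1)^2$ as $\delta\to0$, so Lemma 4 applies. ∎

### 2.2 Causal Graphs Missing from Kernel Space

We use the following theorem of Warren (1968). If $P\ge N$, then $P$ real polynomials of degree at most $d$ in $N$ variables take at most $(4\mathrm e dP/N)^N$ sign vectors in $\{-,+\}^P$. The same bound holds for patterns of the outcomes "$>0$" and "$\le0$": pick one point for each pattern and subtract a small positive constant from every polynomial.

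**Lemma 6.** For every $\tau>0$:

1. $|\mathbb K_\tau^{n,m}|\le(4\mathrm em)^{nm}$.
2. If the empty graph is attainable, then $n\ge m-(m-1)\tau$.

*Proof.* Part (1) is trivial unless $nm\le\binom m2$. Fix a nondecreasing ordering of the entries of each column, in one of $(n!)^m\le n^{nm}$ ways. Each $K_{x_j}$ is then linear in $x_j$, so $nV(x_j,x_{j'})-\tau g(x_j)g(x_{j'})$ is a quadratic polynomial in the data. Warren's theorem allows at most $(4\mathrm em/n)^{nm}$ graphs for each choice of orderings.

Part (2) is the argument of Welch (1974). The matrices $\rho_j=K_{x_j}/g(x_j)$ are positive semidefinite with trace one. For the empty graph, $\langle\rho_j,\rho_{j'}\rangle_{\mathrm F}\le\tau/n$ when $j\ne j'$. Therefore
$$m^2/n\le\Big\|\sum_j\rho_j\Big\|_{\mathrm F}^2\le m+m(m-1)\tau/n. \qquad∎$$

### 2.3 Storing a Graph in the Order of the Samples

Fix $\varepsilon\in(0,1/4)$ and put $L=\lfloor(1-4\varepsilon)\log n\rfloor$. In this subsection $n$ is large in terms of $\varepsilon$, and estimates as $n\to\infty$ are uniform in all other data.

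**Definition 7.** A *layout* consists of a set $W\subseteq[n]$ and a vertex set $\mathbb Z_\Lambda\times[w]$, where
$$1\le w\le|W|-n^{1-\varepsilon/3},\qquad 2L+1\le\Lambda\le n^{\varepsilon/3}.$$
A vertex $j=(\ell(j),i(j))$ has *layer* $\ell(j)$ and *address* $i(j)$. Each layer is partitioned into as few *blocks* as possible of size at most $n^{1-\varepsilon/2}$, so there are at most $n^\varepsilon$ blocks in total. Two vertices are *close* if their layers have cyclic distance at most $L$.

When $\Lambda=2L+1$, all pairs are close, and there are about $2(1-4\varepsilon)w\log n$ vertices.

**Lemma 8.** For every graph on a layout there are a number $\theta$ and vectors $y_j\ge0$, supported in $W$ and rearrangements of one another, with the following property. For distinct close vertices $j,j'$, the quantity
$$V(y_j,y_{j'})-\theta-1[j,j'\text{ are in the same block}]$$
is positive if they are adjacent and negative otherwise. Moreover, $\theta=o(1)$, $g(y_j)\le2$ and $\psi(y_j)=o(n)$.

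Each $y_j$ will combine a *probe*, which depends only on the layout, with a much smaller *record* of the adjacencies of $j$. The interaction of one vertex's record with another's probe retrieves one bit.

*Proof.* Put
$$b=\lfloor n^{1-2\varepsilon}\rfloor,\qquad d=\lfloor n^{3\varepsilon}\rfloor,\qquad d'=d-\lceil3n^{2\varepsilon}\rceil,\qquad \sigma=\frac{\sqrt2\,b-\sqrt n}{\sqrt n-\sqrt2}.$$
Then $\sigma\sim\sqrt2\,n^{1/2-2\varepsilon}$, so $\sigma>0$ and $\sigma=o(b^2/n)$. By its definition, $(\sigma+1)^2=2(\sigma+b)^2/n$.

Identify the addresses with $w$ rows of $W$. For each block $\beta$, reserve a further set $B_\beta\subset W$ of $b-1$ rows, with all these sets disjoint. Call the remaining rows of $W$ *spare*.

*Step 1: probes.* For $j$ in block $\beta(j)$, put
$$P_j=B_{\beta(j)}\cup\{i(j)\},\qquad p_j=\sigma1_{\{i(j)\}}+1_{P_j}.$$
Suppose that $j,j'$ lie in different blocks, and let $I=1[i(j)=i(j')]$. Then
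$$V(p_j,p_{j'})=\sigma^2(I-1/n)^2+2\sigma(I-b/n)^2+(I-b^2/n)^2.$$
Using $I^2=I$, the coefficient of $I$ is $(\sigma+1)^2-2(\sigma+b)^2/n=0$. Distinct vertices in the same block have different addresses and $|P_j\cap P_{j'}|=b-1$. So for all $j\ne j'$,
$$V(p_j,p_{j'})=V_0+\Gamma_0\,1[\beta(j)=\beta(j')], \tag{2}$$
where $V_0=(\sigma+b^2)^2/n^2$ and $\Gamma_0=(b-1)(b-1-2b^2/n)\sim b^2$.

We also need the interaction of a probe with an arbitrary set $E$. Write $e=|E|$, $N=|E\cap B_{\beta(j')}|$ and $I=1[i(j')\in E]$. Then
$$V(1_E,p_{j'})=\sigma(I-e/n)^2+(N+I-be/n)^2=f(e,N)+2I\,(N-\nu(e)), \tag{3}$$
where
$$f(e,N)=\frac{\sigma e^2}{n^2}+\Big(N-\frac{be}n\Big)^2,\qquad \nu(e)=\frac{(\sigma+b)e}{n}-\frac{\sigma+1}2 .$$

*Step 2: sorting the addresses.* Fix a vertex $j$. The *profile* of an address $i$ is the list of $L+1$ bits recording whether $j$ is adjacent to $(\ell(j)+a,i)$, for $a=0,\dots,L$. Put
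$$Q_1=\lceil n^{1-\varepsilon/2}/d'\rceil+2^{L+1},\qquad Q=Q_1+\lceil w/d'\rceil+2^{L+1},\qquad Q'=Q+\lceil4\log n\rceil.$$
Assign each address a *level* as follows.

- The address $i(j)$ has level $0$.
- Addresses of neighbors of $j$ in its own block have levels in $\{1,\dots,Q_1\}$.
- All other addresses have levels in $\{Q_1+1,\dots,Q\}$.

We do this so that each level holds at most $d'$ addresses, all with the same profile. This is possible because, within each of the two ranges, each profile needs at most one partly filled level.

*Step 3: available chains.* For $0\le r\le Q'$ put $e_r=2b+rd$ and $\nu_r=\nu(e_r)$. We have $2^Ld\le n^{1-\varepsilon}$ and $d/d'=1+O(n^{-\varepsilon})$, so
$$e_{Q'}=w+O(n^{1-\varepsilon/2}).$$
In particular $n-e_{Q'}\ge n^{1-\varepsilon/3}/2$. It follows that
$$\nu_0\sim\frac{2b^2}n,\qquad \nu_r-\nu_{r-1}=\frac{(\sigma+b)d}{n}\sim n^\varepsilon,\qquad \nu_{Q'}\le b+\frac\sigma2-\frac{bn^{-\varepsilon/3}}2\le b-7. \tag{4}$$

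Suppose we are given integers $N_r(\beta)$ with $|N_r(\beta)-\nu_r|\le6$, for all $r$ and all $\beta\ne\beta(j)$. We claim that there is a chain
$$P_j\subset E_0\subset\dots\subset E_{Q'}\subseteq W$$
with $|E_r|=e_r$ and $|E_r\cap B_\beta|=N_r(\beta)$, in which the addresses belonging to $E_r$ are exactly those of level at most $r$.

By (4), each sequence $N_r(\beta)$ starts in $[0,3b^2/n]$, has increments in $[0,3n^\varepsilon]$, and never exceeds $b-1$. The requirements therefore put at most $b+3n^\varepsilon b^2/n\le2b$ rows into $E_0$. They add at most $d'+3n^{2\varepsilon}\le d$ rows at each later step. Complete each step with spare rows. This uses at most $e_{Q'}-w=O(n^{1-\varepsilon/2})$ of them, and at least $n^{1-\varepsilon/3}-n^{1-\varepsilon}$ are available. The claim follows.

The record of $j$ will be
$$z_j=\sum_{r=0}^{Q'}\omega_r1_{E_r},$$
with $\omega_r=1$ for $r\le Q$. It remains to choose the integers $N_r(\beta)$ and the weights for $r>Q$.

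*Step 4: writing the bits.* Fix $\beta\ne\beta(j)$ and write $N_r=N_r(\beta)$. Define $s_0,\dots,s_Q$ as follows. If $\beta$ lies in layer $\ell(j)+a$ with $0\le a\le L$, and level $r$ holds an address, let $s_r=1$ or $-1$ according as bit $a$ of that level's profile records an edge or a nonedge. In all other cases let $s_r=0$.

For $r=Q,Q-1,\dots,0$ in turn, choose an integer $N_r$ such that
$$\Phi_r:=2\sum_{r'=r}^{Q}(N_{r'}-\nu_{r'})\quad\text{satisfies}\quad|\Phi_r-5s_r|\le1.$$
This is possible because changing $N_r$ moves $\Phi_r$ in steps of $2$. Since $|\Phi_r|\le6$, we get $|N_r-\nu_r|\le6$.

Let $j'\in\beta$ have an address of level $r$. By (3), the sets $E_0,\dots,E_Q$ contribute $F+\Phi_r$ to $V(z_j,p_{j'})$, where
$$F=\sum_{r'\le Q}f(e_{r'},N_{r'})\in[0,n^4).$$

The offset $F$ depends on $j$ and $\beta$, and we cancel it with the remaining sets. For $r>Q$ every address lies in $E_r$, so (3) is a strictly convex quadratic in $N_r$ that does not depend on $j$ or $j'$. Among three consecutive integers within $2$ of $\nu_r$, fix two giving different values $v_r^-<v_r^+$. Set
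$$\omega_r=2^{r-Q-1}/(v_r^+-v_r^-).$$
By choosing between these two integers for each $r>Q$, we can make these sets contribute $\sum_{r>Q}\omega_rv_r^-$ plus any integer in $[0,2^{Q'-Q}-1]$. We take that integer to be $2^{Q'-Q}-1-\lfloor F\rfloor$.

Do this for every $j$ and every $\beta\neq\beta(j)$. There is then a single constant $M$ such that, for vertices in different blocks,
$$|V(z_j,p_{j'})-M-5s(j,j')|\le2. \tag{5}$$
Here $s(j,j')=0$ unless $\ell(j')-\ell(j)\in\{0,\dots,L\}$ modulo $\Lambda$. In that case it is $1$ for an edge and $-1$ for a nonedge. For a close pair, at least one of $s(j,j')$ and $s(j',j)$ is nonzero. Hence
$$V(z_j,p_{j'})+V(z_{j'},p_j)-2M$$
is at least $1$ for an edge and at most $-1$ for a nonedge.

*Step 5: pairs in one block.* If $j'\ne j$ lies in $\beta(j)$, then $N=b-1$ in (3) for every $E_r$. If its address has level $r$, then $V(z_j,p_{j'})$ equals a constant independent of $j,j'$ plus
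$$2\sum_{r'=r}^Q(b-1-\nu_{r'}).$$
By (4), this is strictly decreasing in $r$. Let $M'$ be the midpoint of the values of $V(z_j,p_{j'})$ at $r=Q_1$ and $r=Q_1+1$. By Step 2, $V(z_j,p_{j'})-M'$ is positive for an edge and negative for a nonedge.

*Step 6: assembly.* Put $\tilde y_j=p_j+\delta z_j$. This is a positive combination of nested sets whose sizes and weights do not depend on $j$, so the $\tilde y_j$ are rearrangements of one another. With $n$ fixed and $\delta\to0$, Lemma 3 gives
$$V(\tilde y_j,\tilde y_{j'})=V(p_j,p_{j'})+\delta\big(V(z_j,p_{j'})+V(z_{j'},p_j)\big)+O(\delta^2).$$
Set
$$\Gamma=\Gamma_0+2\delta(M'-M),\qquad y_j=\tilde y_j/\sqrt\Gamma,\qquad\theta=(V_0+2\delta M)/\Gamma.$$
For small $\delta>0$, equation (2) and Steps 4 and 5 give the required signs. As $\delta\to0$, we have $\theta\to V_0/\Gamma_0\sim b^2/n^2$ and $\psi(y_j)\to(\sigma+b^2)/\sqrt{\Gamma_0}\sim b$, while the limit of $g(y_j)$ is at most $(\sigma+b)/\sqrt{\Gamma_0}\sim1$. A sufficiently small $\delta$ thus gives the three estimates as well. ∎

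### 2.4 The Sample Size Threshold

Write $n^*(m)=m/(2\log m)$. The *distance* between two graphs on $[m]$ is the number of pairs that are adjacent in exactly one of them.

**Theorem 9.** Fix $\tau>0$ and $\zeta\in(0,1)$. There is $c>0$ such that, for all large $m$:

1. If $n\le(1-\zeta)n^*(m)$, then all but a fraction $2^{-cm^2}$ of the graphs in $\mathbb U^m$ are at distance more than $cm^2$ from $\mathbb K_\tau^{n,m}$.
2. If $n\ge(1+\zeta)n^*(m)$, then every graph in $\mathbb U^m$ is within distance $m^{2-c}$ of $\mathbb K_\tau^{n,m}$.

Moreover, if $m\to\infty$ and $\log n/\log m\to1$, then
$$\log|\mathbb K_\tau^{n,m}|\sim\min\{m^2/2,\ nm\log m\}.$$

*Proof.* In (1), Lemma 6 gives $\log|\mathbb K_\tau^{n,m}|\le(1-\zeta+o(1))\binom m2$. For small $c$, a ball of radius $cm^2$ contains at most $2^{(\zeta/2)\binom m2}$ graphs. A union bound proves the claim.

For the other statements, fix $\varepsilon\in(0,1/4)$. Take $R\subset[n]$ of size $\lfloor n^\varepsilon\rfloor$, and put $W=[n]\setminus R$ and $w=\lfloor|W|-n^{1-\varepsilon/3}\rfloor\sim n$. We first show:

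> $(*)$ Every graph on such a layout agrees with some attainable graph on all close pairs in different blocks.

Give each block its own row of $R$, and let $u_j$ be the indicator of the row of $\beta(j)$. Then $V(u_j,u_{j'})=n^{-2}$ for different blocks. Take $y_j$ and $\theta$ from Lemma 8, and apply Lemma 4 to $u_j$ and $\gamma y_j$ with threshold $n^{-2}+\gamma^2\theta$. As $\gamma\to0$, the left side of (1) in Lemma 4 tends to $n/(n-1)^2<\tau$. So a small $\gamma>0$ proves $(*)$.

For (2), Lemma 5 lets us assume $n\le2m$. Choose $\varepsilon$ with $(1+\zeta)(1-4\varepsilon)>1$, and take $\Lambda=2L+1$. Then $\Lambda w\ge m$ for large $m$, and all pairs are close. Pad the graph with isolated vertices, apply $(*)$, and delete the extra columns. Errors occur only within blocks, so there are at most $m(2m)^{1-\varepsilon/2}$ of them.

For the last statement, the upper bound follows from Lemma 6. For the lower bound there are two cases.

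- If $m<(2L+1)w$, take $\Lambda=2L+1$. Then $(*)$ lets us prescribe all but $mn^{1-\varepsilon/2}=o(m^2)$ pairs.
- Otherwise take $\Lambda=\lfloor m/w\rfloor=n^{o(1)}$, and add arbitrary columns to reach $m$. We can prescribe all close pairs in different layers, and there are $\Lambda Lw^2\sim(1-4\varepsilon)mn\log m$ of these.

Letting $\varepsilon\to0$ completes the proof. ∎

The errors in part (2) come from the excess of $1$ that Lemma 8 leaves within blocks. To remove them we need vectors $u_j$ with a matching deficit within blocks and a constant value between blocks. They must also leave a positive fraction of the rows unused. The following sets provide this.

**Lemma 10.** Let $k\ge2$ and $q\ge k^2$ be powers of two, and put $a=(k^2-1)(q+1)$. A set of size $aq$ has subsets $A_v$ of size $a$, indexed by $v=(v_0,v_1,v_2)\in\mathbb F_q^3$, such that for $v\ne v'$,
$$|A_v\cap A_{v'}|=\begin{cases}k^2-1&\text{if }v_0=v_0',\\ k^2-2\pm k&\text{if }v_0\ne v_0'.\end{cases}$$

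*Proof.* Write $k=2^r$. Let $H\subseteq\mathbb F_q$ be an $\mathbb F_2$-subspace of dimension $2r$, with coordinates $s_1,\dots,s_{2r}$. The trace form of $\mathbb F_q$ over $\mathbb F_2$ is nondegenerate, so there are $c_p\in\mathbb F_q$ with $\operatorname{Tr}(c_ps)=s_{2p}$ on $H$. The additive map $\pi(s)=\sum_{p=1}^r s_{2p-1}c_p$ then satisfies
$$\operatorname{Tr}(s\pi(s))=\sum_{p=1}^rs_{2p-1}s_{2p}.$$
For $z\in\mathbb F_q$ put
$$F_{v,s}(z)=(sv_1+\pi(s)v_0)z^2+v_0z+v_2+sv_0,$$
and let $F_{v,s}(\infty)$ be the coefficient of $z^2$. Define
$$A_v=\{(s,z,F_{v,s}(z)):s\in H\setminus\{0\},\ z\in\mathbb F_q\cup\{\infty\}\}.$$
As $F_{v,s}$ is $\mathbb F_q$-linear in $v$, it suffices to count the pairs $(s,z)$ with $F_{v,s}(z)=0$ for each $v\ne0$.

If $v_0=0$, each $s\ne0$ gives exactly one zero. It is finite if $v_1\ne0$ and is $\infty$ otherwise. The total is $k^2-1$.

If $v_0\ne0$, scale so that $v_0=1$. The polynomial $Az^2+z+B$ has $1+(-1)^{\operatorname{Tr}(AB)}$ zeros, counting $\infty$ when $A=0$. In our case
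$$\operatorname{Tr}(AB)=\operatorname{Tr}\big(sv_1v_2+s^2v_1+\pi(s)v_2\big)+\sum_ps_{2p-1}s_{2p}.$$
The first term is $\mathbb F_2$-linear in $s$. So $\sum_{s\in H}(-1)^{\operatorname{Tr}(AB)}$ factors over the $r$ pairs of coordinates, and each factor is $\pm2$. The sum is $\pm k$, of which $s=0$ contributes $1$. The total number of zeros is $(k^2-1)\pm k-1$. ∎

**Theorem 11.** Fix $\tau>0$.

1. If $\tau<1$, then $(1-\tau)m\le n_\tau(m)\le2m+1$ for all large $m$.
2. If $\tau>1$, let $k\ge2$ be a power of two with $k^2/(k^2-2)<\tau$. Then
$$\Big(\frac12-o(1)\Big)\frac m{\log m}\le n_\tau(m)\le\big(2(k^2-1)+o(1)\big)\frac m{\log m}.$$

In particular, the upper constant is $6$ for every $\tau>2$.

*Proof.* Lemmas 5 and 6 give part (1) and the lower bound in part (2).

For the upper bound, let $q\to\infty$ through powers of two. Take the sets of Lemma 10 and put $n=\lfloor a^2/(k^2-2)\rfloor$. Let $R$ consist of their ground set and one further row $o$. Since $|R|/n\to(k^2-2)/(k^2-1)$, we may regard $R$ as a subset of $[n]$. Its complement $W$ has size asymptotic to $n/(k^2-1)$.

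For $\lambda\in[0,1]$ put
$$u_v=(1-\lambda)1_{A_v}+\lambda1_{A_v\cup\{o\}}.$$
By Lemma 3, $V(u_v,u_{v'})=\mathrm E\,(|A_v\cap A_{v'}|-\xi)^2$, where $\xi$ takes the values
$$\frac{a^2}n,\qquad\frac{a(a+1)}n,\qquad\frac{(a+1)^2}n-1$$
with probabilities $(1-\lambda)^2$, $2\lambda(1-\lambda)$ and $\lambda^2$. Its mean is $(a+\lambda)^2/n-\lambda^2$. This is at least $k^2-2$ at $\lambda=0$, and it tends to $k^2-2-\lambda^2$ for each fixed $\lambda$.

We can therefore choose $\lambda=o(1)$ with $\mathrm E\,\xi=k^2-2$ exactly, and then $\operatorname{Var}\xi=o(1)$. By Lemma 10, for $v\ne v'$,
$$V(u_v,u_{v'})=k^2+\operatorname{Var}\xi-(k^2-1)\,1[v_0=v_0']. \tag{6}$$

Fix $\varepsilon\in(0,1/4)$, and take any graph on the layout with $w=\lfloor|W|-n^{1-\varepsilon/3}\rfloor$ and $\Lambda=2L+1$. Since $q$ has order $\sqrt n$, there are at most $q$ blocks, each with at most $q^2$ vertices. Assign distinct labels $v(j)\in\mathbb F_q^3$ so that two labels share their first coordinate exactly when the vertices share a block.

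Take $y_j$ and $\theta$ from Lemma 8, and put
$$y_j'=\sqrt{k^2-1}\;y_j,\qquad\theta'=k^2+\operatorname{Var}\xi+(k^2-1)\theta.$$
By (6),
$$V(u_{v(j)},u_{v(j')})+V(y_j',y_{j'}')-\theta'=(k^2-1)\big(V(y_j,y_{j'})-\theta-1[\beta(j)=\beta(j')]\big).$$
This is positive exactly on the edges.

It remains to check the hypothesis of Lemma 4. We have $\theta'\to k^2$, $\psi(u_v)=O(n)$, $\psi(y'_j)=o(n)$, $g(u_v)\sim a$ and $g(y'_j)=O(1)$. So the left side of (1) in that lemma is asymptotic to $nk^2/a^2$, which tends to $k^2/(k^2-2)<\tau$. The graph is therefore attainable.

At these sample sizes we thus attain every graph on
$$(2L+1)w\sim\frac{2(1-4\varepsilon)}{k^2-1}\,n\log n$$
or fewer vertices. The ratio of consecutive values of $n$ tends to $4$. Choosing the first one that accommodates $m$ vertices, and letting $\varepsilon\to0$, gives the bound. ∎

Taken together, the two theorems separate the obstructions of Lemma 6. Counting alone determines when the kernel space approximates every graph, including the constant. The obstruction from the empty graph matters only for exact representation, and it forces a linear sample size when $\tau<1$.

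## 3 Applications

### 3.1 The Dependence Contribution Kernel

Let $\alpha_0=\Pr(\chi^2(1)>1)=0.3173\ldots$, and fix a level $\alpha\in(0,1)$.

**Corollary 12.** The map from graphs to classes of data sets in Theorem 12 of Markham et al. (2022) does not exist when $n<(m-1)/(2\log(4\mathrm em))$. As $m\to\infty$, the least $n$ for which it exists is:

1. $\Theta(m/\log m)$ for the usual test with $\alpha<\alpha_0$;
2. $\Theta(m)$ for the usual test with $\alpha>\alpha_0$;
3. between $m-O(1)$ and $2m+1$ for the literal normalization $\tau=\chi^2_{1-\alpha}(1)/n$ with $\alpha<\alpha_0$.

*Proof.* The map exists exactly when $\mathbb K_\tau^{n,m}=\mathbb U^m$. The first claim follows from Lemma 6(1), and parts (1) and (2) are Theorem 11.

For (3), put $\chi=\chi^2_{1-\alpha}(1)>1$. Lemma 5 gives the upper bound. Lemma 6(2) gives $n(m-n)\le m\chi$, so $n\le2\chi$ or $n\ge m-2\chi$. Lemma 6(1) excludes the first alternative for large $m$. ∎

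The stated isometry therefore needs a hypothesis on $n$ under either normalization. Our results concern whether the map exists, and not whether it preserves distances. In the experiments of Markham et al., where $m\le11$, Lemma 5 shows that $23$ samples suffice for existence at $\alpha=0.1$.

### 3.2 Product-moment Correlation

Distance covariance is usually preferred to linear correlation because it detects nonlinear dependence. It also produces many more graphs from a small sample.

**Corollary 13.** If $n\le m/20$, thresholding the absolute Pearson or Spearman correlation at any given value produces at most $2^{0.44m^2}$ graphs. For large $m$, distance covariance at a fixed level $\alpha<\alpha_0$ produces all $2^{\binom m2}$ graphs at some $n=O(m/\log m)$.

*Proof.* After squaring and clearing denominators, each Pearson test is the sign of a quartic polynomial in the data. Warren's theorem allows at most
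$$(8\mathrm em/n)^{nm}\le(160\mathrm e)^{m^2/20}<2^{0.44m^2}$$
graphs. Spearman correlation is Pearson correlation applied to ranks, so it produces no others. The second claim is Theorem 11. ∎

## 4 Discussion

Pairwise distance covariance tests approximate every unconditional equivalence class of ancestral graphs once the sample size passes $m/(2\log_2m)$. At all conventional significance levels, a sample size of the same order represents every class exactly.

These are asymptotic statements about possible outputs. They do not say that a generating graph is likely to be recovered from so few samples. They also do not depend on ties in the data. Raising $\theta$ slightly in Lemma 4 makes every comparison strict, so each constructed graph arises on an open set of data matrices. It therefore has positive probability under any everywhere positive density.

Three questions about exact representation remain open. We do not know the leading constant of $n_\tau(m)$ for $\tau>1$, or whether it depends on $\tau$. Theorem 11 uses a geometric sequence of sample sizes, and we have not shown that every $n$ between $n_\tau(m)$ and $2m$ attains all graphs. Finally, at $\tau=1$ our bounds place the order of $n_\tau(m)$ only between $m/\log m$ and $m$.
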